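# The cost of forcing a Chain Event Graph

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causal manipulation; Chain Event Graph; Concentration of measure; Martingale; Positioned manipulation

## Abstract

A manipulation of a Chain Event Graph (CEG) is forced to a set of positions $W$ if it sends every unit through $W$. We ask how much interference this takes, measured by the expected number of times that a unit is diverted from the edge it would have taken. Suppose that $W$ is regular, that it has probability $p$ in the idle system, and that the edge probabilities upstream of $W$ are known and may be freely reassigned. We show that if the upstream graph has width $k$, then some positioned manipulation forces $W$, has exactly the downstream effects of conditioning on $W$, and costs at most $6^{k+5}\log_2(8/p)$. This bound does not involve the length of the process. Exponential growth in $k$ is unavoidable, although we do not determine its base. We also show that with $N$ upstream positions a cost of $N^{1/3}\ln^{2/3}(1/p)$ suffices, and that neither exponent can be lowered.

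## 1. Introduction

In a Chain Event Graph [13] a cause can be an event rather than the value of a variable. Thwaites, Smith and Riccomagno [17] formalise this through manipulations *forced to* a set of positions $W$. They show that if $W$ is *simple* and the manipulation *amenable*, then forcing $W$ has the same effects as observing it. Their Back Door Theorem, developed further in [16], builds on this fact. They also remark that the manipulations of practical value are generally *local*, and that attention can usually be confined to those which are *positioned*.

Simplicity is a strong requirement. For a general regular set $W$, the route by which a unit arrives may be settled gradually over a great many steps. This suggests a question. *How local can a manipulation be, if it is to force $W$ and reproduce the effects of observing $W$?*

Bounds in terms of the length of the process are known from other fields. If paths have at most $n$ edges and $W$ has probability $p$, then Marton's coupling argument [11] shows that on average $O(\sqrt{n\ln(1/p)})$ diversions suffice. Lichtenstein, Linial and Saks [10] studied the control of sequences of fair coins. Etesami, Mahloujifar and Mahmoody [8] attain the square-root order, which is optimal, by an efficient algorithm for arbitrary processes. The guaranteed effect of a single intervention is of order $n^{-1/2}$ when $p$ is fixed [5,9].

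These are statements about event trees, and they take no account of the merging of situations into positions. Merging has been studied for branching programs, in connection with their sensitivity to small biases. At fixed width the bounds there grow like a power of $\log n$ [6,15]. They become free of $n$ for the special programs in which every vertex has in-degree two [4]. For martingales taking boundedly many values at each time, Sonin [14] has proved qualitative separation theorems.

We show that for **every** CEG the cost of forcing is bounded in terms of the width and $p$ alone, and that the worst case is exponential in the width. We know of no earlier bound of this kind. The main tool is an inequality for processes which take few values at each time. We also find the sharp exponents for the cost in terms of the number of positions and $\ln(1/p)$. That argument adapts the comparison of second moment and spread by which Paterson et al. [12] solved the overhang problem. A related cube-root threshold for branching programs appears in [3].

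Section 2 sets out notation and defines width, and Section 3 defines cost. Section 4 bounds the cost by the number of positions. Section 5 contains the bound by width, the corresponding lower bound, and a consequence for manipulations which force only one edge on each path.

## 2. Chain Event Graphs

### 2.1. Definition

Full definitions are given in [13,17]. We need only the directed part of a CEG $C$. This is a finite acyclic graph, possibly with parallel edges, with root $w_0$ and sink $w_\infty$. Its other vertices, and the root, are *positions*. A position is a class of *situations* (non-leaf vertices) of the underlying event tree, all having the same future.

A unit at $w$ leaves along the edge $e$ with probability $\pi_e>0$ and arrives at the vertex $e^+$. We write $E(w)$ for the set of edges leaving $w$, and $\pi(w)$ for the probability of passing through $w$. A CEG is *simple* if no two positions share a stage, that is, carry the same edge distribution.

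Throughout, $W$ is a non-empty regular set of positions with $w_0\notin W$. Of the conditions for regularity in [17] we use only that no directed path contains two members of $W$. We put $p=\sum_{w\in W}\pi(w)$.

**Definition 1.** A position outside $W$ is *open* if some directed path leads from it to $W$. A vertex which is neither open nor in $W$ is *closed*. The number of open positions is denoted $N$.

Every root-to-sink path starts with a run of open positions, and passes through $W$ precisely when the first vertex after this run lies in $W$. By regularity, no open position is downstream of $W$.

### 2.2. Width

**Definition 2.** A *ranking* assigns integers to the open positions, with $w_0$ receiving $0$, so that ranks increase strictly along edges between open positions. The *front* at time $0$ is $\{w_0\}$. The front at time $t\ge1$ consists of the open positions of rank at least $t$ which have a parent of rank less than $t$. The *width* of $(C,W)$ is the least $k$ for which some ranking has no front larger than $k$.

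If $C$ is drawn in levels, with each edge joining consecutive levels, then the width is at most the largest number of positions in a level. So a time-inhomogeneous Markov chain on $k$ states, with $W$ a set of final states, has width at most $k$ however long it runs.

Given a ranking, let $X_t$ be the first vertex on the unit's path which either is not open or has rank at least $t$. If $X_t$ is open and has rank $t$, then $X_{t+1}$ is reached from it along one edge. Otherwise $X_{t+1}=X_t$. Whenever $X_t$ is open it belongs to the front at time $t$.

## 3. The cost of a manipulation

### 3.1. Principles

As in [17], a manipulation replaces the edge distribution $\pi_v$ at each situation $v$ by a distribution $\hat\pi_v$ on the same edges. We assume that the CEG is causally valid for all such replacements at open positions. A manipulation which uses one distribution throughout each position is *positioned*.

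**Definition 3.** The *cost* of a manipulation is
$$\sum_v \hat\pi(v)\,d(\hat\pi_v,\pi_v),$$
where $\hat\pi(v)$ is the manipulated probability of reaching $v$, and $d$ is total variation distance.

Suppose that a unit at $v$ draws its next edge from the idle distribution, and that the manipulator may then divert it to another edge. The least probability of diversion which produces $\hat\pi_v$ is $d(\hat\pi_v,\pi_v)$. The cost is therefore the expected number of diversions per unit. A manipulation which acts once on each path, such as a simple *Do*, costs at most one.

**Definition 4.** Let $\nu$ be a probability distribution on $W$. A manipulation *delivers* $\nu$ if it acts only at open positions and sends a unit through each $w\in W$ with probability $\nu(w)$. The least cost of delivering $\nu$ is denoted $c(\nu)$.

Every such manipulation is forced to $W$ in the sense of [17]. Our main interest is in
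$$\nu_W(w)=\pi(w)/p .$$
Let $Y$ be an effect variable, determined by the position reached in $W$ and the subpath which follows it. Any manipulation delivering $\nu_W$ gives
$$\hat\pi(Y=y)=\sum_{w\in W}\nu_W(w)\,\pi(Y=y\mid w)=\pi(Y=y\mid W). \tag{3.1}$$
This is the identity proved for amenable manipulations in [17, Lemma 2].

**Example 3.1.** Patients are equally likely to attend either of two clinics. The first refers $90\%$ of its patients to a specialist (position $w_1$). The second refers $10\%$ of its patients to a different specialist (position $w_2$). With $W=\{w_1,w_2\}$ we have $\nu_W=(0.9,0.1)$.

Making referral compulsory costs $0.5$, but it delivers $(0.5,0.5)$, so (3.1) will generally fail. To deliver $\nu_W$ we must also redirect patients between the clinics. The total cost is then $0.4+0.9\times0.1+0.1\times0.9=0.58$.

### 3.2. Flows and potentials

The following lemma collects standard facts from Markov decision theory. The reduction to memoryless rules goes back to Derman and Strauch [7].

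**Lemma 1.** *For every distribution $\nu$ on $W$:*

1. *The cost $c(\nu)$ is attained by a positioned manipulation, which can be found from a linear program of size polynomial in that of $C$.*
2. *There is a function $f$, finite on $W$ and on open positions and equal to $+\infty$ on closed vertices, such that at every open $w$*
$$f(w)=\sum_{e\in E(w)}\pi_e\,\bar f(e),\qquad \bar f(e)=\min\Big\{f(e^+),\ 1+\min_{e'\in E(w)}f(e'^+)\Big\}, \tag{3.2}$$
*and such that*
$$c(\nu)=\sum_{w\in W}\nu(w)\big(f(w_0)-f(w)\big). \tag{3.3}$$

**Proof.** See Appendix A. □

## 4. Bounding the cost by the number of positions

Let $m(w)$ be the idle probability of reaching $W$ from $w$, so that $m=1$ on $W$ and $m=0$ on closed vertices. The most direct way to deliver $\nu_W$ is Doob's transform
$$\hat\pi_e=\pi_e\,m(e^+)/m(w)\qquad(e\in E(w),\ w\text{ open}).$$
We call this the *conditioning manipulation*, since it gives each path its idle probability conditional on $W$.

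**Theorem 1.**

1. *The conditioning manipulation costs at most $\big(\tfrac12N\ln^2(1/p)\big)^{1/3}$.*
2. *For all integers $s,M\ge1$ there is a simple CEG, with two edges leaving each position, and a one-element set $W$, such that $N\le4Ms^3$, $p\ge4^{-M}$, and every manipulation forced to $W$ costs at least $Ms/3$.*

**Proof.** See Appendix A. □

For the parameters in part 2, the two bounds differ by a factor of less than five. So in the worst case for a given size, the conditioning manipulation is close to optimal. For narrow graphs it can be very wasteful.

**Example 4.1.** A candidate has $2^s$ attempts at a qualification. An attempt consists of $s$ tests, each passed with probability $\frac12$, and is abandoned at the first failure. The first completed attempt leads to a position $w^*$, and $W=\{w^*\}$. A front need contain only the current test and the start of the next attempt, so the width is at most two. Writing $q=1-2^{-s}$, we have $p=1-q^{2^s}>\frac12$.

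Test $i$ of attempt $j$ is reached in the idle system with probability $q^{j-1}2^{1-i}$. The values of $m$ after its two outcomes differ by $2^{i-s}q^{2^s-j}$. Its contribution to the cost of the conditioning manipulation is the product of these numbers divided by $4p$. Summing over all tests gives
$$\frac{s\,q^{2^s-1}}{2p}\ \ge\ \frac s6 .$$
Alternatively we could wait for the last attempt and then force every test. This costs $\frac12 s\,q^{2^s-1}\ge s/6$. Both costs are unbounded as $s$ grows, whereas the next section shows that the least cost stays bounded.

## 5. A Forcing Theorem for Chain Event Graphs

By (3.3), a large cost means that the potential $f$ must fall a long way between $w_0$ and $W$. By (3.2), its value along an idle path is a martingale with bounded steps plus an upward drift. The width limits the number of values that it can take at any one time. The next two lemmas show that such a process is unlikely to fall far, however much time it has.

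Let $(\mathcal F_t)_{0\le t\le T}$ be a filtration on a finite probability space. We consider adapted real processes satisfying
$$Z_{t+1}=Z_t+\xi_{t+1}+\eta_{t+1},\qquad |\xi_{t+1}|\le1,\qquad \mathbb E[\xi_{t+1}\mid\mathcal F_t]=0, \tag{5.1}$$
where $\xi$ and $\eta$ are also adapted. We write $R_k=20\cdot6^k$.

**Definition 5.** Let $\sigma\le\tau\le T$ be stopping times. The process $Z$ is *$k$-valued on $[\sigma,\tau)$* if there are non-random sets $S_t$, each of size at most $k$, such that $Z_t\in S_t$ whenever $\sigma\le t<\tau$.

The sets $S_t$ may change arbitrarily with $t$, and the value $Z_\tau$ is unrestricted.

**Lemma 2.** *If $Z$ satisfies (5.1) and is $k$-valued on $[\sigma,\tau)$, then*
$$\mathbb E\sum_{\sigma\le t<\tau}\xi_{t+1}^2\ \le\ R_k^2\,\mathbb P(\sigma<\tau)+17R_k\,\mathbb E\sum_{\sigma\le t<\tau}|\eta_{t+1}| .$$

**Proof.** See Appendix A. □

The idea is to run an independent copy of the process. While the two are apart, the copy occupies one of the $k$ values and leaves only $k-1$ for the original. This permits an induction on $k$.

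**Lemma 3.** *Suppose that $Z$ satisfies (5.1), that it is $k$-valued on $[0,\tau)$, and that $\eta\ge0$. Put $B=140R_k$. Then for every integer $j\ge0$*
$$\mathbb P\Big(\min_{t\le\tau}Z_t\le Z_0-j(B+1)\Big)\le2^{-j}.$$

**Proof.** See Appendix A. □

For a distribution $\nu$ on $W$, let
$$H(\nu)=\sum_{w\in W}\nu(w)\log_2\frac{\nu(w)}{\pi(w)} .$$
In particular $H(\nu_W)=\log_2(1/p)$.

**Theorem 2.** *Let $W$ be a regular set of positions, and let $(C,W)$ have width at most $k$. Then every distribution $\nu$ on $W$ is delivered by a positioned manipulation of cost at most*
$$6^{k+5}\big(H(\nu)+3\big).$$
*In particular, some positioned manipulation forced to $W$ satisfies (3.1) for every effect variable and costs at most $6^{k+5}\log_2(8/p)$.*

**Proof.** See Appendix A. □

No assumption is made about the lengths of the paths, the numbers of edges leaving positions, or the sizes of the edge probabilities.

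A random walk between two barriers might suggest that the true cost is linear in $k$. It is in fact exponential. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3.** *For all integers $k\ge3$ and $M\ge1$ there is a simple CEG, with two edges leaving each position, and a one-element set $W$, such that the width is at most $k$, $p\ge2^{-M}$, and every manipulation forced to $W$ costs at least $MF_{k-1}/3$.*

**Proof.** See Appendix A. □

So over all CEGs and regular sets with width at most $k$ and $p\ge2^{-M}$, the supremum of $c(\nu_W)$ is $2^{\Theta(k)}M$ as $k$ grows, uniformly in $M$.

Lemma 2 also applies to manipulations which act at most once on each path. The point at which they act may vary from path to path, a freedom which [17, Section 3.2] emphasises.

**Corollary 1.** *If $(C,W)$ has width at most $k$, then some manipulation of the event tree forces at most one edge on each path and changes the probability of $W$, upwards or downwards, by at least*
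$$\frac{\big(p(1-p)\big)^{3/2}}{30\cdot6^k}.$$

**Proof.** See Appendix A. □

This manipulation has to remember whether it has already acted, so it need not be positioned.

## 6. Discussion

The amenable manipulations of [17] reproduce conditioning for structural reasons, whatever the values of the primitive probabilities. The manipulations studied here reproduce it for every regular set, but they are computed from the upstream probabilities. Our results therefore concern what can be achieved by control, and are not criteria for identification. They also assume that every open position can be manipulated, and they bound the mean number of diversions rather than the maximum.

Under these assumptions the preference expressed in [17] for local, positioned manipulations has a general justification. Nothing is lost by using positioned manipulations. In a graph of bounded width, any regular set whose probability is bounded away from zero can be forced at bounded cost.

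We have not found the exact rate of growth in $k$. Theorems 2 and 3 place its base between $(1+\sqrt5)/2$ and $6$. The constant in Theorem 2 is large, and for a particular CEG the linear program of Lemma 1 gives the exact cost.

## Appendix A. Proofs (and Lemma 4)

**Proof of Lemma 1.** Take a manipulation delivering $\nu$. For each edge $e$ leaving an open position $w$, let $x_e$ be the manipulated probability of using $e$, and put $x_w=\sum_{e\in E(w)}x_e$. Then $x$ is a non-negative unit flow from $w_0$. It is conserved at the other open positions, has inflow $\nu(w)$ at each $w\in W$, and has no inflow at closed vertices.

The function $u\mapsto\max\{u,0\}$ is subadditive. Summing over the situations in each position therefore shows that the cost is at least
$$\sum_{w\text{ open}}\ \sum_{e\in E(w)}\max\{x_e-x_w\pi_e,\,0\}. \tag{A.1}$$
Conversely, any such flow is produced by the positioned manipulation $\hat\pi_e=x_e/x_w$, left idle where $x_w=0$. Its cost is exactly (A.1). A flow exists for every $\nu$, because each member of $W$ is reached by a path of open positions. Minimising (A.1) over flows is a linear program, and part 1 follows.

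As the value of this program, $c$ is a polyhedral convex function on the simplex of distributions on $W$. It therefore has a subgradient at $\nu$. That is, there is a function $g:W\to\mathbb R$ such that $\nu$ minimises $c(\nu')+\sum_w\nu'(w)g(w)$ over all $\nu'$.

Extend $g$ by $+\infty$ to closed vertices. The minimum just described is the least possible value of the cost plus the expectation of $g$ at the first non-open vertex. By backward induction it equals $f(w_0)$, where $f=g$ at non-open vertices and
$$f(w)=\min_{\hat\pi_w}\Big\{d(\hat\pi_w,\pi_w)+\sum_{e\in E(w)}\hat\pi_ef(e^+)\Big\}$$
at open positions, with $0\cdot\infty=0$. Probability removed from an edge costs one per unit, and is best placed on an edge minimising $f(e^+)$. This gives (3.2). The identity $f(w_0)=c(\nu)+\sum_w\nu(w)g(w)$ is (3.3). □

**Proof of Theorem 1, part 1.** Put $L=\ln(1/p)$ and $d_w=d(\hat\pi_w,\pi_w)$. All sums over $w$ are over open positions.

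Along any manipulated path, the terms $\ln(\hat\pi_e/\pi_e)=\ln m(e^+)-\ln m(w)$ add up to $L$. Taking expectations and applying Pinsker's inequality at each position, as in [11], gives
$$\sum_w\hat\pi(w)\,d_w^2\le L/2. \tag{A.2}$$

We next use a logarithmic analogue of the spread of [12] to prove that
$$\sum_w\hat\pi(w)^2\,d_w\le L. \tag{A.3}$$
Rank the open positions $0,\dots,N-1$ in a topological order. Let $X_t$ and $X'_t$ describe two independent units in the manipulated system, and put
$$G_t=\ln\max\{m(X_t),m(X'_t)\}.$$
Then $G_0=-L$ and $G_N=0$. Let $w$ have rank $t$. If neither unit is at $w$ at time $t$, then $G_{t+1}=G_t$.

Suppose that exactly one unit is at $w$, and let $b>0$ be the value of $m$ at the other. The function $\phi(x)=x\ln\max\{x,b\}$ is convex, being the maximum of $x\ln x$ and $x\ln b$. The conditional expectation of $G_{t+1}$ is therefore
$$\frac1{m(w)}\sum_{e\in E(w)}\pi_e\,\phi\big(m(e^+)\big)\ \ge\ \frac{\phi(m(w))}{m(w)}=G_t .$$

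Both units are at $w$ with probability $\hat\pi(w)^2$. Since $\ln x\ge1-1/x$, the conditional expectation of $G_{t+1}-G_t$ is then
$$\begin{aligned}\sum_{e,e'}\hat\pi_e\hat\pi_{e'}\ln\max\Big\{\frac{\hat\pi_e}{\pi_e},\frac{\hat\pi_{e'}}{\pi_{e'}}\Big\}&\ge1-\sum_{e,e'}\min\{\pi_e\hat\pi_{e'},\ \hat\pi_e\pi_{e'}\}\\&\ge1-\sum_e\min\{\pi_e,\hat\pi_e\}=d_w .\end{aligned}$$
Summing over $t$ proves (A.3). Finally, Hölder's inequality with (A.2) and (A.3) gives
$$\sum_w\hat\pi(w)d_w=\sum_w\big(\hat\pi(w)d_w^2\big)^{1/3}\big(\hat\pi(w)^2d_w\big)^{1/3}\le(L/2)^{1/3}L^{1/3}N^{1/3}.\qquad\square$$

**Proof of Lemma 2.** We use induction on $k$, and for fixed $k$ induction on $T$. If $k=0$ or $T=0$ the sums are empty.

*Step 1: reduction.* Condition on an atom of $\mathcal F_\sigma$ contained in $\{\sigma<\tau\}$, and shift time. We may then assume that $\sigma=0$, that $\mathcal F_0$ is trivial and that $\tau>0$.

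Let $T^*\ge1$ be the least $t$ with $\mathbb P(\tau>t)\le\frac12$, and put
$$Q^*=\mathbb E\sum_{t<\tau\wedge T^*}\xi_{t+1}^2,\qquad D=\mathbb E\sum_{t<\tau\wedge T^*}|\eta_{t+1}| .$$
By the induction on $T$, the times $T^*\le t<\tau$ contribute at most
$$\tfrac12R_k^2+17R_k\,\mathbb E\sum_{T^*\le t<\tau}|\eta_{t+1}|.$$
So it is enough to prove that
$$Q^*\le\tfrac12R_k^2+17R_kD. \tag{A.4}$$

*Step 2: an independent copy.* Let primes denote an independent copy of the whole system, and work in the product filtration. Put
$$\theta=\tau\wedge\tau'\wedge T^*,\qquad\Delta_t=Z_t-Z'_t,\qquad Q=\mathbb E\sum_{t<\theta}\xi_{t+1}^2 .$$
Since $\mathbb P(\tau'>t)>\frac12$ for $t<T^*$, independence gives $Q^*\le2Q$.

The process $\Delta$ starts at $0$. Its martingale increments $\xi-\xi'$ are bounded by $2$, and their expected sum of squares up to $\theta$ is $2Q$. Also $\mathbb E\sum_{t<\theta}|\eta_{t+1}-\eta'_{t+1}|\le2D$. Hence
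$$A:=\mathbb E|\Delta_\theta|+2D\ \le\ \sqrt{2Q}+4D. \tag{A.5}$$

Write $R=R_{k-1}\ge20$. Set $\tau_0=0$ and, for $i\ge1$,
$$\sigma_i=\theta\wedge\inf\{t\ge\tau_{i-1}:|\Delta_t|\ge R\},\qquad\tau_i=\theta\wedge\inf\{t\ge\sigma_i:\Delta_t=0\}.$$
Call a time $t<\theta$ *far* if it lies in some $[\sigma_i,\tau_i)$, and *near* otherwise. Split $Q=Q_{\rm near}+Q_{\rm far}$ accordingly. At near times $|\Delta_t|<R$, and at far times $\Delta_t\ne0$. The classification is unchanged when the two copies are exchanged.

*Step 3: near times.* Let $h(x)=x^2$ for $|x|\le R+2$, continued along its tangents outside this interval. Then $h$ is convex, $h(0)=0$, and $h$ has Lipschitz constant $2(R+2)$.

The conditional expectation of $h(\Delta_t+\xi_{t+1}-\xi'_{t+1})-h(\Delta_t)$ is always non-negative. At near times it equals the conditional expectation of $\xi_{t+1}^2+\xi'^{\,2}_{t+1}$. Adding the drift changes $h$ by at most $2(R+2)|\eta_{t+1}-\eta'_{t+1}|$. Summing over $t<\theta$ gives
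$$2Q_{\rm near}-4(R+2)D\ \le\ \mathbb E\,h(\Delta_\theta)\ \le\ 2(R+2)\,\mathbb E|\Delta_\theta| .$$
Thus $Q_{\rm near}\le(R+2)A$.

*Step 4: far times.* Let $J$ be the number of $i$ with $\sigma_i<\theta$, or equivalently with $\sigma_i<\tau_i$. We bound $\mathbb EJ$ by Doob's upcrossing argument. We have
$$|\Delta_\theta|=\sum_i\big(|\Delta_{\sigma_i}|-|\Delta_{\tau_{i-1}}|\big)+\sum_i\big(|\Delta_{\tau_i}|-|\Delta_{\sigma_i}|\big).$$
Every term of the first sum is non-negative, and $J$ of them are at least $R$. By convexity of $|x|$, the second sum has expectation at least $-2D$. So $R\,\mathbb EJ\le A$.

Now condition on the entire outcome of the copy. The original process keeps its law, and $\sigma_i,\tau_i$ become stopping times for $(\mathcal F_t)$. For $t<\tau'$ we have $Z'_t\in S_t$, so $S_t\setminus\{Z'_t\}$ is a non-random set of size at most $k-1$. It contains $Z_t$ at far times. Hence $Z$ is $(k-1)$-valued on each $[\sigma_i,\tau_i)$.

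Apply the induction on $k$ to each of these intervals, sum over $i$, and average over the copy. This gives
$$Q_{\rm far}\le R^2\,\mathbb EJ+17RD\le RA+17RD .$$

*Step 5: conclusion.* Since $2R+2\le2.1R$, Steps 3 and 4 and (A.5) give
$$Q\le2.1R\sqrt{2Q}+25.4RD\le\tfrac12Q+4.41R^2+25.4RD .$$
Therefore $Q^*\le2Q\le17.64R^2+101.6RD$. As $R_k=6R$, the right-hand side of (A.4) is $18R^2+102RD$, so (A.4) holds. □

**Proof of Lemma 3.** Stop the process at $\tau$, and write $R=R_k$. We show by downward induction on $t$ that
$$\mathbb P\Big(\min_{u\ge t}Z_u\le Z_t-B\ \Big|\ \mathcal F_t\Big)\le\tfrac12 . \tag{A.6}$$

The process falls by at most one in a step. So when it has first fallen by $B$, it has fallen by less than $B+1$. Consequently, if (A.6) holds at all times from $t_0$ onwards, then a fall of $j(B+1)$ after any stopping time $\theta\ge t_0$ has conditional probability at most $2^{-j}$. With $t_0=0$ this is the lemma.

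Inequality (A.6) is trivial where $t\ge\tau$, and in particular for $t=T$. Assume it at all times after $t$, and work on an atom of $\mathcal F_t$ on which $t<\tau$. Let $\theta$ be the first $u>t$ for which either $u=\tau$ or
$$\eta_{t+1}+\dots+\eta_u\ge2(B+1).$$
Replacing $\eta_\theta$ by $0$ gives an adapted process which agrees with $Z$ before $\theta$. Applying Lemma 2 to it on $[t,\theta)$, we obtain
$$\mathbb E\sum_{t\le u<\theta}\xi_{u+1}^2\le R^2+34R(B+1)=4761R^2+34R\le B^2/4 .$$
By Kolmogorov's maximal inequality, the partial sums of these $\xi$ reach $-B$ with probability at most $\frac14$.

Suppose that they do not. Since $\eta\ge0$, the process stays above $Z_t-B$ up to time $\theta$. If $\theta=\tau$ it does not move again. If $\theta<\tau$ then $Z_\theta>Z_t-B+2(B+1)$, so by the induction hypothesis it later reaches $Z_t-B$ with conditional probability at most $\frac14$. Adding the two bounds gives (A.6). □

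**Proof of Theorem 2.** Take $f$ from Lemma 1, and a ranking with no front larger than $k$. Let $X_t$ describe a unit in the **idle** system, and let $\tau$ be the first time at which $X_t$ is not open.

Put $Z_0=f(w_0)$. If the unit moves from $w$ along $e$ between times $t$ and $t+1$, put
$$\xi_{t+1}=\bar f(e)-f(w),\qquad\eta_{t+1}=\begin{cases}f(e^+)-\bar f(e)&\text{if }e^+\text{ is not closed},\\0&\text{if }e^+\text{ is closed}.\end{cases}$$
If it does not move, let both be zero.

By (3.2), the numbers $\bar f(e)$ for $e\in E(w)$ lie in an interval of length one and have mean $f(w)$. So (5.1) holds, with $\eta\ge0$. Moreover $Z_t=f(X_t)$ whenever $X_t$ is open or in $W$. In particular $Z$ is $k$-valued on $[0,\tau)$.

For $w\in W$ put $u(w)=\big(f(w_0)-f(w)\big)/(B+1)$. By Lemma 3, the members of $W$ with $u(w)\ge j$ have total idle probability at most $2^{-j}$. Group the members of $W$ by the integer part of $\max\{u,0\}$. This gives
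$$\sum_{w\in W}\pi(w)\,2^{u(w)/2}\le\sum_{j\ge0}2^{-j}\,2^{(j+1)/2}<8 .$$
We pass from this exponential moment to an entropy bound in the usual way (compare [2]). By Jensen's inequality,
$$\tfrac12\sum_w\nu(w)u(w)-H(\nu)=\sum_{w:\,\nu(w)>0}\nu(w)\log_2\frac{\pi(w)2^{u(w)/2}}{\nu(w)}\le3 .$$
So (3.3) gives $c(\nu)\le2(B+1)\big(H(\nu)+3\big)$. Finally $2(B+1)=5600\cdot6^k+2\le6^{k+5}$, and by Lemma 1 the cost $c(\nu)$ is attained by a positioned manipulation. □

**Proof of Corollary 1.** Put $v=p(1-p)$, which we may assume is positive, and $\delta=\sqrt{v/2}\,/R_k$. Call an open position *pivotal* if the values of $m$ at two of its children differ by more than $\delta$. Take a ranking with no front larger than $k$, and let $\tau$ be the first time at which the idle unit $X_t$ is pivotal or not open.

The martingale $m(X_{t\wedge\tau})/\delta$ has steps bounded by one and is $k$-valued on $[0,\tau)$. Lemma 2 with $\eta=0$ gives $\mathbb E\big(m(X_\tau)-p\big)^2\le v/2$. Hence
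$$\mathbb E\big[m(X_\tau)\big(1-m(X_\tau)\big)\big]\ge v/2 .$$
The quantity $m(1-m)$ is at most $\frac14$, and vanishes at non-open vertices. So $X_\tau$ is pivotal with probability at least $2v$.

Consider two manipulations which act only at the first pivotal position on a path. One forces an edge maximising $m(e^+)$, and the other an edge minimising it. The resulting probabilities of $W$ differ by at least $2v\delta$. One of them therefore differs from $p$ by at least $v\delta\ge v^{3/2}/(30\cdot6^k)$. □

Both lower bounds use the following device. A unit carries an integer *label* and is subjected to a finite list of instructions of two kinds:

- *toss*$(x)$ changes the label $x$ to $x-1$ or $x+1$, each with probability $\frac12$;
- *lift*$(x,x')$, where $x'>x$, changes the label $x$ to $x'$.

Units with other labels are unaffected. A label is *occupied* at a given point of the list if it has positive probability there.

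For positive integers $a,b$, an *$(a,b)$-routine at $x$* is a list which acts only on the *interior* labels, those strictly between $x-a$ and $x+b$, and under which a unit starting at $x$ always finishes at $x-a$ or $x+b$. The unit *passes* if it finishes at $x-a$. The routine *uses $j$ labels* if at most $j$ interior labels are occupied at any one point.

**Lemma 4.** *Suppose that an $(a,b)$-routine uses $j$ labels, contains at most $N_0$ tosses, and is passed with probability greater than $q>0$. Then for every $M\ge1$ there is a simple CEG, with two edges leaving each position, and a one-element set $W$, such that $N\le MN_0$, the width is at most $j+1$, $p\ge q^M$, and every manipulation forced to $W$ costs at least $Ma/3$.*

**Proof.** Run $M$ copies of the routine in succession. A unit which passes one copy starts the next, and a unit which does not goes to $w_\infty$. A unit which passes the last copy goes to a vertex $w^*$, from which two edges lead to $w_\infty$. Let $W=\{w^*\}$, so that $p>q^M$.

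Make a vertex for each toss which acts on an occupied label. Each of its two edges leads to the next toss that will act on the unit, or to $w^*$ or $w_\infty$ if there is none. Rank the tosses in their order of execution. At any point, a unit's next vertex is determined by its label in the current copy. It can be open only if that label is interior or the unit has passed this copy. So no front is larger than $j+1$.

Altering a toss by total variation distance $d$ lowers the expected label by at most $2d$, and lifts never lower it. Under a manipulation forced to $W$, the label falls by $a$ in each copy with probability one. The cost is therefore at least $Ma/2$.

Finally, perturb the edge probabilities so that no two vertices have the same distribution, even up to reordering. The vertices then become distinct stages and positions, and the graph is a simple CEG. The probability $p$ is continuous in the edge probabilities. So is the least cost, which is the value $f(w_0)$ given by (3.2) with $f(w^*)=0$. A small enough perturbation therefore satisfies the stated bounds. □

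**Proof of Theorem 1, part 2.** We construct an $(s,s)$-routine at $s$. Repeat the list *toss*$(1),\dots,$ *toss*$(2s-1)$ a total of $2s^2$ times, and then lift every interior label to $2s$. There are fewer than $4s^3$ tosses.

The unit performs a simple random walk, and takes at least one step in each repetition until it reaches $0$ or $2s$. The expected number of steps needed for this is $s^2$. By Markov's inequality and symmetry, the walk stops at $0$ within $2s^2$ steps with probability greater than $\frac14$. Now apply Lemma 4. □

**Proof of Theorem 3.** The construction reuses labels recursively, in the spirit of Bennett's pebbling strategy [1].

Define the *error* of a routine to be the probability that the unit is ever lifted. The label, stopped just before the first lift, is a bounded martingale. So an $(a,b)$-routine with error at most $\varepsilon$ is passed with probability at least
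$$\frac b{a+b}-\varepsilon. \tag{A.7}$$

We claim that for each $j\ge1$ there are $(F_j,F_{j+1})$-routines and $(F_{j+1},F_j)$-routines which use $j$ labels and have arbitrarily small error. For $j=1$ a single toss suffices. Assume the claim for $j$, and write $a=F_j$ and $b=F_{j+1}$.

To build a $(b,a+b)$-routine at $x$, let one *round* consist of:

1. a $(b,a)$-routine at $x$, which sends $x$ to $x-b$ or $x+a$;
2. an $(a,b)$-routine at $x+a$, which sends $x+a$ to $x$ or $x+a+b$.

Perform $\ell$ rounds, and then lift $x$ to $x+a+b$.

At the start of either part, its starting label is the only occupied interior label of the new routine. During the first part, the occupied interior labels are at most $j$ labels in $(x-b,x+a)$, together with $x+a$. During the second, they are at most $j$ labels in $(x,x+a+b)$, together with $x$. So the new routine uses $j+1$ labels.

To build an $(a+b,b)$-routine at $x$, let a round consist of an $(a,b)$-routine at $x$ followed by a $(b,a)$-routine at $x-a$. After $\ell$ rounds, lift $x$ to $x+b$. The count of labels is the same.

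In both constructions, a unit returns to $x$ at the end of a round only if it enters the $(b,a)$-routine and does not pass it. Put $\gamma=a/(2(a+b))$, and let the inner routines have error at most $\varepsilon\le\gamma$. By (A.7), the probability of return is at most $1-\gamma$. The new routine therefore has error at most
$$2\ell\varepsilon+(1-\gamma)^\ell .$$
Choosing first $\ell$ and then $\varepsilon$ makes this arbitrarily small. Since $a+b=F_{j+2}$, the claim follows.

Now take $j=k-1\ge2$. Then $F_{j+1}>F_j$, so by (A.7) an $(F_j,F_{j+1})$-routine with small enough error is passed with probability greater than $\frac12$. Lemma 4 completes the proof. □
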